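# Log-volume bounds for column subset selection from base times height

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task is to choose $k$ columns of a real $m\times n$ matrix so that their volume is as large as possible. For matrices of full column-rank with no singular value below one, Ipsen and Saibaba proved that Businger-Golub QR misses the maximal log-volume by at most 37 percent, and Gu-Eisenstat QR by at most 50 percent. We give short, self-contained proofs of both results, with the same assumptions and constants. They rest on one inequality, obtained by computing a single volume as base times height in two different orders. For general matrices, a second short argument shows that Businger-Golub QR loses a factor of at most $k^{k/2}$ in volume. The bounds for pivoted Cholesky factorizations of positive definite matrices follow as a corollary.

**Key words.** Column subset selection, volume, pivoted QR factorization, greedy algorithm, interchange algorithm, pivoted Cholesky factorization

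## 1. Introduction

Columns of large volume are sought in rank-revealing factorizations [6], experimental design [8] and sensor selection [13]. Finding the best $k$ columns is NP-hard [2], so in practice they are chosen by pivoting.

The main theorem of Ipsen and Saibaba [9, Theorem 4.1] concerns matrices of full column-rank whose singular values are at least one. It bounds the relative error in the log-volume from Businger-Golub QR [1] by $(1-1/k)^k<.37$. A companion result [9, Theorem 5.1] gives the bound $(k-1)/(2k-1)<.5$ for Gu-Eisenstat QR [6]. The proofs establish that the log-volume is submodular and non-decreasing, identify the two factorizations with abstract algorithms for set functions, and then quote two theorems of Nemhauser, Wolsey and Fisher [12].

We work instead with the quantity on which the algorithms pivot: the distance of a column from the span of other columns. This distance is the factor by which the column multiplies the volume. It is at least one, and for a column appended to the current selection it is at most the current pivot. These facts suffice for both theorems.

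### 1.1. Contributions

1. We bound the maximal volume in terms of an arbitrary column subset and its next pivot (Lemma 2.2).
2. We deduce the main theorem of [9] in full, together with its scaled form (Theorem 3.1 and Corollary 3.2). The proof needs no theorem about set functions, no singular value interlacing, no Schur complements and no Loewner inequalities.
3. For general matrices, we bound the absolute error of Businger-Golub QR by $\frac k2\log k$ (Theorem 3.3). This is best possible whenever a Hadamard matrix of order $k$ exists (Example 3.1).
4. One more application of Lemma 2.2 gives the bounds for Gu-Eisenstat QR, for all relaxation factors at once (Theorem 4.1 and Corollary 4.2).
5. We transfer the bounds to principal submatrices of positive definite matrices (Corollary 5.1).

### 1.2. Overview

After deriving the basic inequality (Section 2), we apply it to Businger-Golub QR (Section 3), Gu-Eisenstat QR (Section 4) and Cholesky factorizations (Section 5). We end with an open question (Section 6). The complete proof of the main theorem consists of Section 2.2 and the proof of Theorem 3.1.

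### 1.3. Notation

The matrix $X\in\mathbb R^{m\times n}$ has columns $x_1,\dots,x_n$ and singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The Euclidean norm is $\|\cdot\|$. If $\operatorname{rank}(X)=n$, then $\|Xv\|\ge\sigma_n(X)\|v\|$ for all $v\in\mathbb R^n$.

The volume of a matrix $B$ with no more columns than rows is $\operatorname{vol}(B)\equiv\sqrt{\det(B^TB)}$. It does not depend on the order of the columns. For $\mathcal S\subset\{1,\dots,n\}$, the matrix $X_{\mathcal S}$ holds the columns with indices in $\mathcal S$, and
$$V(\mathcal S)\equiv\operatorname{vol}(X_{\mathcal S}),\qquad V(\emptyset)\equiv1 .$$
Throughout, $\mathcal S^*$ maximizes $V$ among all sets of $k$ indices, and $X_k^*\equiv X_{\mathcal S^*}$. Hence all errors below are non-negative.

## 2. Volumes and heights in subset selection

After defining the height of a column (Definition 2.1), we review earlier proofs (Section 2.1) and derive the inequality on which ours are based (Section 2.2).

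**Definition 2.1.** For $t\notin\mathcal S$, the *height* of column $t$ over $\mathcal S$ is its distance from $\operatorname{range}(X_{\mathcal S})$,
$$h(t,\mathcal S)\equiv\min_z\|x_t-X_{\mathcal S}z\|,\qquad h(t,\emptyset)\equiv\|x_t\| .$$

### 2.1. Existing work

The constants $(1-1/k)^k$ and $(k-1)/(2k-1)$ go back to [3] for a location problem, and to [12] for non-decreasing submodular functions. Submodularity of the log-determinant is classical [10], and its monotonicity for eigenvalues at least one appears in [13].

The shortest earlier proof of the main theorem that we know is due to Haddock, Murray and Scott [8, Theorem 3.6]. Their result is more general: it allows blocks of columns, and it constrains the singular values of only $2k-1$ blocks at a time. Like [9], it verifies the hypotheses of the greedy theorem in [12] and then invokes that argument. The table compares the ingredients.

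| Step | In [9] | In [8] | Here |
|---|---|---|---|
| Effect of one column | Generalized Schur complement, induction on QR factors | Schur complement formula | One column operation |
| Volume cannot drop | Singular value interlacing | Loewner bound for a Schur complement | $\lVert Xv\rVert\ge\lVert v\rVert$ |
| Effect of later columns | Submodularity, via Loewner order of projectors | Same | A larger subspace is closer |
| Error bound | Quoted from [12] | Quoted from [12] | The two lines (2.2) and (3.2) |

Two ideas below belong to [3, 12]; see also the survey [11]. One is to compare two sets through their union, which is applied to volumes in [8, Theorem 3.3]. The other is that the error shrinks by a factor $1-1/k$ per step. We do not claim a new mechanism behind the constants. The simplification is that, for heights, these ideas can be carried out directly, without the matrix theory or the set function theory in the table.

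### 2.2. A bound for the maximal volume

We start from the familiar rule that volume is base times height,
$$V(\mathcal S\cup\{t\})=V(\mathcal S)\,h(t,\mathcal S),\qquad t\notin\mathcal S. \tag{2.1}$$
To verify it, replace $x_t$ by its least squares residual $x_t-X_{\mathcal S}z$. This column operation has determinant one, and it makes the Gram matrix block diagonal.

**Lemma 2.2.** *Let $\operatorname{rank}(X)=n$ and $\sigma_n(X)\ge1$. If $\mathcal S$ is a proper subset of $\{1,\dots,n\}$ with $h(t,\mathcal S)\le r$ for all $t\notin\mathcal S$, then $V(\mathcal S^*)\le V(\mathcal S)\,r^k$.*

*Proof.* Every height equals $\|Xv\|$ for a vector $v$ with an entry equal to one, so every height is at least one. In particular, $r\ge1$.

Use (2.1) to build $\mathcal S\cup\mathcal S^*$ one column at a time. If we start from $\mathcal S^*$, each factor is at least one. If we start from $\mathcal S$, there are at most $k$ factors. Each is a distance to a subspace that contains $\operatorname{range}(X_{\mathcal S})$, and so is at most $r$. Thus
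$$V(\mathcal S^*)\le V(\mathcal S\cup\mathcal S^*)\le V(\mathcal S)\,r^k. \qquad\square \tag{2.2}$$

## 3. Greedy column selection with Businger-Golub QR

We bound the error of Businger-Golub QR (Algorithm 3.1) for matrices of full column-rank (Section 3.1), and then for general matrices (Section 3.2).

---

**Algorithm 3.1.** Businger-Golub QR [1] in terms of heights

**Input:** $X\in\mathbb R^{m\times n}$, $0<k\le\operatorname{rank}(X)$

1. Set $\mathcal S_0\equiv\emptyset$.
2. For $j=1:k$, pick $t\notin\mathcal S_{j-1}$ with the largest height $r_j\equiv h(t,\mathcal S_{j-1})$, and set $\mathcal S_j\equiv\mathcal S_{j-1}\cup\{t\}$.
3. Return $X_k\equiv X_{\mathcal S_k}$.

---

This is [9, Algorithm 4.1], where the height is written as $\|(I-P_{j-1})x_t\|$, with $P_{j-1}$ the orthogonal projector onto $\operatorname{range}(X_{\mathcal S_{j-1}})$. Ties may be broken arbitrarily.

### 3.1. Full column-rank matrices

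Theorem 3.1 below is the main theorem of [9]. Corollary 3.2 removes its assumption on the size of the singular values.

**Theorem 3.1** (Theorem 4.1 in [9])**.** *Let $X\in\mathbb R^{m\times n}$ have $\operatorname{rank}(X)=n$ and $\sigma_n(X)\ge1$, and let $0<k<n$. Then Algorithm 3.1 is greedy for the log-volume: each step appends a column that maximizes the resulting log-volume. Its output satisfies*
$$0\le\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)\le\left(1-\tfrac1k\right)^k\log\operatorname{vol}(X_k^*), \tag{3.1}$$
*where $(1-\frac1k)^k\le\frac1e<.37$. Equality holds if $X$ has orthonormal columns.*

*Proof.* By (2.1), the largest height gives the largest volume, so the algorithm is greedy.

Let $\delta_j\equiv\log V(\mathcal S^*)-\log V(\mathcal S_j)$. Lemma 2.2 with $\mathcal S=\mathcal S_{j-1}$ and $r=r_j$ says that $\delta_{j-1}\le k\log r_j$. With (2.1) this gives
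$$\delta_j=\delta_{j-1}-\log r_j\le\left(1-\tfrac1k\right)\delta_{j-1},\qquad1\le j\le k. \tag{3.2}$$
Hence $\delta_k\le(1-\frac1k)^k\delta_0$, which is (3.1). For orthonormal columns all volumes equal one, so all terms in (3.1) vanish. $\square$

**Corollary 3.2** (Corollary 4.2 in [9])**.** *Let $\operatorname{rank}(X)=n$ and $0<k<n$. The output of Algorithm 3.1 satisfies*
$$0\le\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)\le\left(1-\tfrac1k\right)^k\log\operatorname{vol}\big(X_k^*/\sigma_n(X)\big).$$

*Proof.* Apply Theorem 3.1 to $X/\sigma_n(X)$. Scaling changes neither the selected indices nor the ratio of two volumes with $k$ columns each. $\square$

### 3.2. General matrices

For rank-deficient matrices, [9, Theorem 4.3] runs the algorithm on a Gaussian perturbation of $X$ and obtains a probabilistic bound. We do not reprove the smoothed results of [9]. Instead, Theorem 3.3 below gives a deterministic bound for the algorithm run on $X$ itself. It replaces the factor $k!$ in [2, Theorem 11] by $k^{k/2}$.

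**Theorem 3.3.** *Let $X\in\mathbb R^{m\times n}$ and $0<k\le\operatorname{rank}(X)$. The output of Algorithm 3.1 satisfies*
$$0\le\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)\le\tfrac k2\log k .$$

*Proof.* The Eckart-Young theorem [5, Section 2.4] implies $\sigma_j(B)\le\|B-C\|_2\le\|B-C\|_F$ whenever $\operatorname{rank}(C)<j$. Take $B=X_k^*$ and $C=P_{j-1}X_k^*$. Each of the $k$ columns of $B-C$ has norm at most $r_j$, so
$$\sigma_j(X_k^*)\le\sqrt k\,r_j,\qquad1\le j\le k .$$
Multiply these inequalities, and use $\operatorname{vol}(X_k^*)=\prod_j\sigma_j(X_k^*)$ and $\operatorname{vol}(X_k)=\prod_jr_j$. $\square$

**Example 3.1.** Let $H\in\mathbb R^{k\times k}$ be a Hadamard matrix, so that its entries are $\pm1$ and $|\det H|=k^{k/2}$. For $0<\epsilon<1$ set
$$D\equiv\operatorname{diag}(1,\epsilon,\dots,\epsilon^{k-1}),\qquad X\equiv\begin{bmatrix}D&\sqrt{1-\epsilon^2}\,DH\end{bmatrix}.$$
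Over $\{1,\dots,j-1\}$, column $j$ has squared height $\epsilon^{2(j-1)}$, and the later columns of $D$ have smaller heights. Each column of the second block has squared height $\epsilon^{2(j-1)}-\epsilon^{2k}$. Therefore Algorithm 3.1 returns $D$.

The second block has volume $\big(k(1-\epsilon^2)\big)^{k/2}\operatorname{vol}(D)$. Letting $\epsilon\to0$ shows that Theorem 3.3 cannot be improved for such $k$.

**Remark 3.1.** The factor $\prod_{i=2}^k(1+\sqrt i)$, which is smaller than $k^{k/2}$ for large $k$, is stated in [4, Theorem 10]. Example 3.1 shows that it cannot hold in general. For $k=16$ this product is at most $\sqrt{16!}\,e^6<2\cdot10^9$, whereas $16^8>4\cdot10^9$.

## 4. Column interchanges with Gu-Eisenstat QR

We bound the error of Gu-Eisenstat QR (Algorithm 4.1) for sufficiently large singular values (Theorem 4.1), and then for all matrices of full column-rank (Corollary 4.2).

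---

**Algorithm 4.1.** Gu-Eisenstat QR [6], in the conceptual form of [9]

**Input:** $X\in\mathbb R^{m\times n}$, $0<k\le\operatorname{rank}(X)$, relaxation factor $\eta\ge1$

1. Let $\mathcal S$ index any $k$ linearly independent columns.
2. While some $\mathcal T=(\mathcal S-\{s\})\cup\{t\}$ with $s\in\mathcal S$ and $t\notin\mathcal S$ has $V(\mathcal T)>\eta V(\mathcal S)$, replace $\mathcal S$ by $\mathcal T$.
3. Return $X_k\equiv X_{\mathcal S}$.

---

Taking logarithms in line 2 shows that this is a 1-interchange algorithm for the log-volume, with additive relaxation $\log\eta$. It terminates because every swap increases the volume.

The proof of [9, Theorem 2.4], which follows [12], reorders the output with the greedy algorithm and shows that the increments are monotone. Below, we only remove the column that is closest to the span of the others. Removing the least useful element is a standard device in the analysis of local search.

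**Theorem 4.1.** *Let $\operatorname{rank}(X)=n$, $\sigma_n(X)\ge1$, $0<k<n$ and $\eta\ge1$. The output of Algorithm 4.1 satisfies*
$$0\le\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)\le\frac{k-1}{2k-1}\log\operatorname{vol}(X_k^*)+\frac{k^2}{2k-1}\log\eta .$$

*Proof.* Let $\mathcal S$ be the final set. Choose $s\in\mathcal S$ to minimize $\omega\equiv h(s,\mathcal S-\{s\})$, and put $\mathcal S'\equiv\mathcal S-\{s\}$. By (2.1), $V(\mathcal S)$ is a product of $k$ heights, each of a column in $\mathcal S$ over some of the others. Hence $\omega^k\le V(\mathcal S)$.

Since $V(\mathcal S)=V(\mathcal S')\,\omega$, termination and (2.1) imply $h(t,\mathcal S')\le\eta\omega$ for $t\notin\mathcal S$. The same bound holds for $t=s$. Lemma 2.2 gives
$$V(\mathcal S^*)\le V(\mathcal S')(\eta\omega)^k=\eta^k\omega^{k-1}V(\mathcal S)\le\eta^k\,V(\mathcal S)^{(2k-1)/k}.$$
Take logarithms, multiply by $k/(2k-1)$, and rearrange. $\square$

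The case $\eta=1$ is [9, Theorem 5.1], again with equality for orthonormal columns.

**Corollary 4.2** (Corollary 5.2 and Theorem 5.3 in [9])**.** *Let $\operatorname{rank}(X)=n$, $0<k<n$ and $\eta\ge1$. The output of Algorithm 4.1 satisfies*
$$0\le\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)\le\frac{k-1}{2k-1}\log\operatorname{vol}\big(X_k^*/\sigma_n(X)\big)+\frac{k^2}{2k-1}\log\eta .$$

*Proof.* Apply Theorem 4.1 to $X/\sigma_n(X)$, which admits the same swaps as $X$. $\square$

## 5. Submatrix selection with Cholesky factorizations

We transfer Corollaries 3.2 and 4.2 to a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$ with smallest eigenvalue $\lambda_n(A)$. The volume of a principal submatrix $A[\mathcal S]$ is its determinant.

Pivoted Cholesky [5] appends to $\mathcal S$ the index $t$ with the largest pivot $\det A[\mathcal S\cup\{t\}]/\det A[\mathcal S]$. Strong rank-revealing Cholesky [7], as formulated in [9], swaps two indices whenever this multiplies $\det A[\mathcal S]$ by more than $\sqrt\eta$.

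**Corollary 5.1** (cf. Theorem 6.2, Corollary 6.5 and Theorem 6.6 in [9])**.** *Let $0<k<n$, and let $A_k^*$ be a $k\times k$ principal submatrix of $A$ with maximal determinant. The submatrix $A_k$ selected by pivoted Cholesky satisfies*
$$0\le\log\det A_k^*-\log\det A_k\le\left(1-\tfrac1k\right)^k\log\det\big(A_k^*/\lambda_n(A)\big).$$
*The submatrix $A_k$ selected by strong rank-revealing Cholesky with $\eta\ge1$ satisfies*
$$0\le\log\det A_k^*-\log\det A_k\le\frac{k-1}{2k-1}\log\det\big(A_k^*/\lambda_n(A)\big)+\frac{k^2}{2k-1}\log\sqrt\eta .$$

*Proof.* For $X\equiv A^{1/2}$ we have $\det A[\mathcal S]=V(\mathcal S)^2$ and $\lambda_n(A)=\sigma_n(X)^2$. By (2.1), the Cholesky pivots are squared heights. So the first method is Algorithm 3.1 applied to $X$, and the second is Algorithm 4.1 with relaxation factor $\eta^{1/4}$. Multiply the bounds in Corollaries 3.2 and 4.2 by two. $\square$

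## 6. Possible directions for future work

The equality case in Theorem 3.1 reads $0=0$, so it does not show that the constant $(1-1/k)^k$ is optimal for matrices. Indeed, for fixed $k$, Theorem 3.3 implies that the relative error tends to zero as the maximal volume grows. It would be of interest to determine the largest relative error that Businger-Golub QR can incur when $\sigma_n(X)\ge1$.

## References

[1] P. Businger and G. H. Golub, *Linear least squares solutions by Householder transformations*, Numer. Math., 7 (1965), pp. 269–276.

[2] A. Çivril and M. Magdon-Ismail, *On selecting a maximum volume sub-matrix of a matrix and related problems*, Theoret. Comput. Sci., 410 (2009), pp. 4801–4811.

[3] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser, *Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms*, Management Sci., 23 (1977), pp. 789–810.

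[4] S. Gollapudi, S. Mahabadi, and V. Sivashankar, *Composable coresets for determinant maximization: Greedy is almost optimal*, arXiv:2309.15286, 2023.

[5] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

[6] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[7] M. Gu and L. Miranian, *Strong rank revealing Cholesky factorization*, Electron. Trans. Numer. Anal., 17 (2004), pp. 76–92.

[8] J. Haddock, R. Murray, and M. T. Scott, *Block column subset selection: Understanding greedy volume pivoting*, arXiv:2612.15880, 2026.

[9] I. C. F. Ipsen and A. K. Saibaba, *Revisiting column subset selection through the lens of submodularity*, arXiv:2607.13823, 2026.

[10] A. K. Kelmans and B. N. Kimelfeld, *Multiplicative submodularity of a matrix's principal minor as a function of the set of its rows and some combinatorial applications*, Discrete Math., 44 (1983), pp. 113–116.

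[11] A. Krause and D. Golovin, *Submodular function maximization*, in Tractability, Cambridge University Press, 2014, pp. 71–104.

[12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, *An analysis of approximations for maximizing submodular set functions. I*, Math. Programming, 14 (1978), pp. 265–294.

[13] D. Sharma, A. Kapoor, and A. Deshpande, *On greedy maximization of entropy*, in Proceedings of the 32nd International Conference on Machine Learning, PMLR 37, 2015, pp. 1330–1338.
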